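\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,parskip,bm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\mathrm{supp}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\oN}{\overline{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Maximal Inequalities from Subarrays]{Maximal Inequalities for Separately Exchangeable Empirical Processes from Low-Dimensional Subarrays}
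\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known maximal inequalities give the order-$k$ Hoeffding term of a separately exchangeable empirical process its natural rate, $n^{-k/2}$ in a balanced array, under an entropy bound in which all $k$ indices vary together. This paper asks how many indices have to vary. We assume only that a bounded class is small on subarrays with $r$ free indices. If it is analytic in a finite-dimensional parameter on each such subarray, the worst-case rate is $n^{-\min(r,k/2)}$, exactly when $r>k/2$ and up to logarithms otherwise. If it is merely of VC-type there, the natural rate holds when $(k-r)(k-r+1)<2r$ and can fail whenever $r\le k/2$. In particular, with three or more clustering dimensions, a VC-type bound inside single clusters suffices. We prove both global and local inequalities.
\end{abstract}
\maketitle

\section{Introduction}

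This paper asks on how much of a separately exchangeable (SE) array a function class must be controlled for the terms of the Hoeffding decomposition to have their usual size. SE arrays are the standard model for multiway clustered data \citep{DDG,CKS}. \citet{Chiang} proved global and local maximal inequalities for every term of the decomposition; see also \citet{ChenChiang}. When each of the $K$ indices takes $n$ values, the global inequality bounds a term of order $k$ by $n^{-k/2}$ times the integral of the $k/2$-th power of the uniform entropy. The corresponding results for $U$-processes rest on the same kind of hypothesis \citep{NP,Sherman,ChenKato}. In all of them, the entropy is that of the class as a function of all $k$ units jointly.

A class can be small inside every cluster and yet very large jointly. Suppose that each unit belongs to one of countably many groups. Let $f_\theta(x)=\psi(x,\theta_g)$ if all $K$ units of the observation $x$ lie in group $g$, and $f_\theta(x)=\psi(x,\theta_0)$ otherwise. Once one unit is fixed, only two of the parameters matter. The joint uniform entropy, however, is infinite already for $\psi(x,\theta)=\theta\in[-1,1]$.

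We therefore impose conditions only on subarrays in which $r$ indices vary and the others are fixed. No relation between different subarrays is assumed. The answer is governed by the threshold $r=k/2$.
\begin{enumerate}[(a)]
\item Suppose that the class is well approximated by low-dimensional linear spaces on these subarrays, as analytic parametric families are. Then the order-$k$ term is $O(n^{-k/2})$ if $r>k/2$, and $O(n^{-r})$ up to logarithms if $r\le k/2$. These exponents are optimal for all $k$ and $r$ (Corollary \ref{cor:smooth} and Theorem \ref{thm:lower}). Thus a hypothesis on $r$ indices controls $2r-1$ orders of the expansion without loss.
\item Suppose that the class is only of VC-type on these subarrays. Then the term is $O(n^{-k/2})$ if $(k-r)(k-r+1)<2r$, and need not be if $r\le k/2$ (Corollary \ref{cor:VC} and Theorem \ref{thm:lower}). For $K\ge3$, a VC-type bound inside single clusters therefore gives every term its natural rate. The threshold $k/2$ is established for $k\le6$, up to a logarithmic factor when $k=5$. For $k\ge7$ a gap remains in the VC case.
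\end{enumerate}
Our classes are uniformly bounded, whereas \citet{Chiang} allows an unbounded envelope.

The closest earlier work concerns $r=1$. \citet{LM}, \citet{CM24} and \citet{HMS} showed that a VC bound along axis-parallel lines characterises uniform laws of large numbers in product spaces. \citet{CM25} proved that it also gives finite covering numbers under product measures, and \citet{CT} give related slice-wise packing lemmas. These results control the whole process at first order. Our concern is the much smaller terms of order $k\ge3$ and their dependence on $r$.

The partition into transversal groups in \citet{Chiang} is not available here, because the class need not be Glivenko--Cantelli along a transversal (Remark \ref{rem:transversal}). We sample whole clusters instead. This converts bounds on subarrays with $r$ free indices into polynomial bounds on larger subarrays (Lemma \ref{lem:transfer}). Bounding a packing by its restriction to a random sample is an idea of \citet{Dudley78}. The second ingredient is a maximal inequality in which the $k$-th power of the joint entropy is replaced by the product of the entropies of $k$ nested subarrays (Theorem \ref{thm:nested}).

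Throughout, $(X_\bi)_{\bi\in\N^K}$ is SE and dissociated, with marginal law $P$. We work with its Aldous--Hoover--Kallenberg representation \citep{Kallenberg},
\[
X_\bi=\varphi\bigl(\{U_{\bi\odot\e}\}_{\e\in\{0,1\}^K\setminus\{\bm0\}}\bigr),
\]
where the $U$'s are i.i.d.\ uniform on $[0,1)$ and $\odot$ is the coordinatewise product. The sample is indexed by $[\bN]=\prod_{l}\{1,\dots,N_l\}$, and
\[
N=\prod_lN_l,\qquad n=\min_lN_l,\qquad \oN=\max_lN_l.
\]
The class $\calF$ is pointwise measurable and $|f|\le1$ for all $f\in\calF$. By dominated convergence we may take $\calF$ countable.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $K$ and may change from line to line. The mean over a finite index set is $\avg$. Covering numbers $N(\mathcal T,\|\cdot\|,\tau)$ use closed balls with centres in $\mathcal T$. For $\e\in\{0,1\}^K$, $|\e|$ is the size of $\supp(\e)$, and $\calE_k=\{\e:|\e|=k\}$. The supremum of the absolute value over $\calF$ is $\|\cdot\|_\calF$. The variables $\eps_{l,x}$, for $l\le K$ and $x\le2N_l$, are independent Rademacher signs, independent of the array, and $\E_\eps$ integrates over them alone.

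\section{Main Results}

We first recall the decomposition of \citet{CKS}. Let $P_\e f=\E[f(X_\bi)\mid\{U_{\bi\odot\e'}\}_{\e'\le\e}]$, with $P_{\bm0}f=Pf$, and let $I_{\bN,\e}=\{\bi\odot\e:\bi\in[\bN]\}$. Put
\[
\pi_\e f=\sum_{\e'\le\e}(-1)^{|\e|-|\e'|}P_{\e'}f,\qquad
H_\bN^\e(f)=\avg_{\bi\in I_{\bN,\e}}(\pi_\e f)\bigl(\{U_{\bi\odot\e'}\}_{\e'\le\e}\bigr).
\]
Then $\avg_{\bi\in[\bN]}f(X_\bi)-Pf=\sum_{\e\ne\bm0}H_\bN^\e(f)$. The natural rate of $H_\bN^\e$ is $|I_{\bN,\e}|^{-1/2}$.

A \emph{box} is a nonempty product set $B=B_1\times\dots\times B_K\subset[2\bN]$. It is an \emph{$R$-box} if $|B_l|=1$ for all $l\notin R$, and an \emph{$r$-box} if it is an $R$-box for some $R$ of size $r$. So a $(K-1)$-box lies inside one cluster, and a $j$-box is an $r$-box whenever $j\le r$. Define
\[
\calF_B=\{(f(X_\bi))_{\bi\in B}:f\in\calF\},\qquad \|T\|_B^2=\avg_{\bi\in B}T(\bi)^2 .
\]
When the data are fixed, we identify $f$ with the array $(f(X_\bi))_\bi$.

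We measure the size of $\calF$ on a family of boxes in two ways. Let $h,w:(0,1]\to[1,\infty)$ be nonincreasing.
\begin{enumerate}
\item[(E)] $h$ is an \emph{entropy bound} if $h(\tau)\ge\log(e/\tau)$ and, almost surely, $\log N(\calF_B,\|\cdot\|_B,\tau)\le h(\tau)$ for all $\tau$ and all $B$ in the family.
\item[(W)] $w$ is a \emph{width bound} if, almost surely, for all $\tau$ and all $B$ in the family, some linear subspace of $\R^B$ of dimension at most $w(\tau)$ is within $\|\cdot\|_B$-distance $\tau$ of every element of $\calF_B$.
\end{enumerate}
By a volume argument, a width bound $w$ gives the entropy bound $w(\tau/4)\log(5/\tau)$. Call $\sigma\in(0,1]$ \emph{admissible} if $\sup_fPf^2\le\sigma^2$ and $n\sigma^2\ge h_0(\sigma)$ for some entropy bound $h_0$ on $1$-boxes.

For an $R$-box $B$ and $T\in\R^B$, let
\[
Z_B^R(T)=|B|^{-1/2}\sum_{\bi\in B}\Bigl(\prod_{l\in R}\eps_{l,i_l}\Bigr)T(\bi).
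\]
Lemma \ref{lem:reduction} in the Appendix reduces both global and local inequalities to a bound for fixed data. With $R=\supp(\e)$, it suffices to find a nondecreasing concave function $\omega$ such that
\begin{equation}\label{eq:goal}
\E_\eps|Z_B^R(T)|\le\omega\bigl((\E_\eps\|T\|_B^2)^{1/2}\bigr)
\end{equation}
for every $R$-box $B$ and every $T\in\calF_B$ chosen as an arbitrary function of the signs.

\begin{theorem}[Maximal inequalities under a width bound]\label{thm:width}
Let $\e\in\calE_k$ and $1\le r\le k$, and let $w$ be a width bound on $r$-boxes. Define
\[
\calW(\delta)=\int_0^\delta w(\tau)^{1/2}\bigl\{\oN\wedge\tau^{-2/r}w(\tau)^2\log(e/\tau)\bigr\}^{(k-r)/2}d\tau .
\]
Then, for all $q\in[1,\infty)$ and all admissible $\sigma$,
\[
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\lesssim q^{k/2}\calW(1),
\qquad
|I_{\bN,\e}|^{1/2}\,\E\|H_\bN^\e\|_\calF\lesssim\calW(\sigma).
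\]
\end{theorem}

The proof uses part (i) of the following deterministic lemma, which is proved at the end of this section.

\begin{lemma}[From $r$-boxes to larger boxes]\label{lem:transfer}
There is $C=C(K)\ge1$ with the following properties. Let $B$ be a $j$-box with $j\ge r\ge1$, and let $\tau\in(0,1]$ and $w,h\ge1$ be numbers.
\begin{enumerate}[(i)]
\item Let $(u_\bi)_{\bi\in B}$ lie in the unit ball of a Hilbert space. For $B'\subset B$, let $d(B',\tau)$ be the least dimension of a subspace $V$ with $\avg_{\bi\in B'}\mathrm{dist}(u_\bi,V)^2\le\tau^2$. If $d(B',\tau)\le w$ for all $r$-boxes $B'\subset B$, then
\[
d(B,C\tau)\le Cw\bigl\{\oN\wedge\tau^{-2/r}w^2\log(e/\tau)\bigr\}^{j-r}.
\]
\item Let $\mathcal T\subset[-1,1]^B$. If $\log N(\mathcal T,\|\cdot\|_{B'},\tau)\le h$ for all $r$-boxes $B'\subset B$, then
\[
\log N(\mathcal T,\|\cdot\|_B,C\tau)\le Ch\bigl\{\oN\wedge\tau^{-2/r}h\bigr\}^{j-r}.
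\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:width}]
We may assume $\calW(1)<\infty$. The integrand is nonincreasing, so $\calW$ is concave, and it suffices to prove \eqref{eq:goal} with $\omega=C\calW$. Fix the data, $B$ and $T$, and let $\delta^2=\E_\eps\|T\|_B^2$, which we may take to be positive. In the Hilbert space of functions of the signs, put
\[
u_\bi=\mathrm{sign}\bigl(Z_B^R(T)\bigr)\,T(\bi),\qquad \xi_\bi=\prod_{l\in R}\eps_{l,i_l}.
\]
The $u_\bi$ lie in the unit ball, the $\xi_\bi$ are orthonormal, and $\E_\eps|Z_B^R(T)|=|B|^{-1/2}\sum_\bi\langle\xi_\bi,u_\bi\rangle$.

Let $B'\subset B$ be an $r$-box, and let $(\phi_m)$ be an orthonormal basis of the subspace of $\R^{B'}$ supplied by (W). For every value of the signs, the array $u=(u_\bi)_{\bi\in B'}$ is within $\tau$ of its projection $\sum_mc_m\phi_m$. The coefficients $c_m$ are functions of the signs, and taking $V$ to be their span shows that $d(B',\tau)\le w(\tau)$. Lemma \ref{lem:transfer}(i) and a change of variables now give
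\begin{equation}\label{eq:dint}
\int_0^\delta d(B,\tau)^{1/2}d\tau\lesssim\calW(\delta).
\end{equation}

Let $\tau_m=2^{-m}\delta$. Take $V_0=\{0\}$, and for $m\ge1$ let $V_m$ attain $d(B,\tau_m)$. Writing $\Pi_V$ for orthogonal projection, we have
\[
u_\bi=\sum_{m\ge0}a_{m,\bi},\qquad a_{m,\bi}=(\Pi_{V_{m+1}}-\Pi_{V_m})u_\bi\in V_m+V_{m+1},
\]
and $\avg_\bi|a_{m,\bi}|^2\le4\tau_m^2$. Bessel's inequality gives $\sum_\bi|\Pi_V\xi_\bi|^2\le\dim V$ for every $V$. Hence, by the Cauchy--Schwarz inequality,
\[
\E_\eps|Z_B^R(T)|\le\sum_{m\ge0}2\tau_m\{2d(B,\tau_{m+1})\}^{1/2}\lesssim\int_0^\delta d(B,\tau)^{1/2}d\tau .
\]
Together with \eqref{eq:dint}, this proves \eqref{eq:goal}.
\end{proof}

The main example is the following. Suppose that on each $r$-box we can write $f(X_\bi)=g_\bi(\theta)$, where $\theta\in[-1,1]^a$ may depend on $f$ and on the box in any way. Suppose that the $g_\bi$ do not depend on $f$, and are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[-1,1]^a$. Polynomials in $\theta$ of degree $O(\log(e/\tau))$ approximate them within $\tau$, and the coefficient arrays span the required subspace. So $v\log^a(e/\tau)$ is a width bound for some $v$.

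\begin{corollary}[Smooth classes]\label{cor:smooth}
Let $\e\in\calE_k$ and $1\le r\le k$, and let $v\log^a(e/\tau)$ be a width bound on $r$-boxes. There are $C',b$ depending only on $K,v,a$ such that
\[
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\le C'q^{k/2}\times
\begin{cases}1,&r>k/2,\\ \oN^{\,k/2-r}\log^b(e\oN),&r\le k/2.\end{cases}
\]
If $r>k/2$ and $\sigma$ is admissible, then $|I_{\bN,\e}|^{1/2}\E\|H_\bN^\e\|_\calF\le C'\sigma^{2-k/r}\log^b(e/\sigma)$.
\end{corollary}

\begin{proof}
Up to a constant and a power of $\log(e/\tau)$, the integrand of $\calW$ is at most $\oN^{(k-r)/2}\wedge\tau^{1-k/r}$. The second function is integrable at zero when $r>k/2$. Otherwise, split the integral at $\tau=\oN^{-r/2}$.
\end{proof}

Classes of indicators usually have large widths, so for them we need an inequality based on entropy. Inserting Lemma \ref{lem:transfer}(ii) into the usual integral does not help: the $k/2$-th power of $\tau^{-2(k-r)/r}$ is not integrable for any $r<k$. The next result uses the joint entropy only to the power $1/2$.

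\begin{theorem}[Maximal inequalities under nested entropy bounds]\label{thm:nested}
Let $\e\in\calE_k$ and let $R_1\subset\dots\subset R_k=\supp(\e)$ with $|R_j|=j$. Let $h_j$ be an entropy bound on $R_j$-boxes, and define
\[
\calJ(\delta)=\int_0^\delta\{h_1(\tau)h_2(\tau)\cdots h_k(\tau)\}^{1/2}d\tau .
\]
Then both inequalities of Theorem \ref{thm:width} hold with $\calJ$ in place of $\calW$.
\end{theorem}

\begin{remark}
Apply the theorem to $P_\e\calF$, viewed as a class on the latent variables, with every $h_j$ equal to the uniform entropy plus $\log(e/\tau)$. This recovers Theorem 1 of \citet{Chiang} for a constant envelope. The product form is sharp in the following sense. Take $f=g_1\otimes\dots\otimes g_k$, where $g_j$ ranges over $e^{D_j}$ independent symmetric signs attached to the $j$-th unit and $1\le D_1\le\dots\le D_k$. By the central limit theorem, $|I_{\bN,\e}|^{1/2}\E\|H_\bN^\e\|_\calF$ tends to a limit of order $(D_1\cdots D_k)^{1/2}$. This is also the order of $\calJ(1)$ with $h_j=jD_j+\log(e/\tau)$. The joint entropy integral gives $D_k^{k/2}$.
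\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Assume that $\calJ(1)<\infty$ and, after relabelling, that $R_j=\{1,\dots,j\}$. Fix the data. Add the zero function to $\calF$, which at most doubles each $h_j$. Put $h_j(\tau)=h_j(1)$ for $\tau>1$, and
\[
\omega_0(\delta)=\delta,\qquad\omega_j(\delta)=\int_0^\delta(h_1\cdots h_j)^{1/2}d\tau .
\]
These functions are concave, so $\omega_j(a)\le\omega_j(\delta)(1\vee a/\delta)$ for $\delta>0$. We prove by induction on $j$ that, for every $R_j$-box $B$ and all $f,f'\in\calF$ depending arbitrarily on the signs,
\begin{equation}\label{eq:ind}
\E_\eps\|f-f'\|_B^2\le\delta^2\quad\Longrightarrow\quad\E_\eps Z_B^{R_j}(f-f')^2\lesssim\omega_j(\delta)^2 .
\end{equation}
For $j=0$ the box is a single cell and this is trivial. For $j=k$ and $f'=0$ it gives \eqref{eq:goal}.

Let $j\ge1$ and $\delta>0$. Write $Z=Z_B^{R_j}$ and $B^x=\{\bi\in B:i_j=x\}$. Then
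\[
Z(g)=|B_j|^{-1/2}\sum_{x\in B_j}\eps_{j,x}Z_{B^x}^{R_{j-1}}(g).
\]
Put $s(g)^2=\avg_{x\in B_j}Z_{B^x}^{R_{j-1}}(g)^2$ and $\delta_x^2=\E_\eps\|f-f'\|_{B^x}^2$. Under the premise of \eqref{eq:ind} we have $\avg_x\delta_x^2\le\delta^2$, so the induction hypothesis gives
\begin{equation}\label{eq:s}
\E_\eps s(f-f')^2\lesssim\avg_x\omega_{j-1}(\delta_x)^2\le2\omega_{j-1}(\delta)^2 .
\end{equation}

We first bound one link of a chain. Suppose that $g=f-f'$ takes values in a fixed set $G$ of at most $e^D$ differences, and that $\E_\eps\|g\|_B^2\le9\tau^2$ with $\tau\le1$. Let
\[
\zeta=\max_{g'\in G}|Z(g')|/s(g'),\qquad s_*=\max_{g'\in G}s(g'),\qquad y_0=2D+4\log(1/\tau),
\]
with $0/0=0$. Condition on the signs in directions $1,\dots,j-1$, which determine $s_*$. By Hoeffding's inequality, $\zeta^2>y$ has conditional probability at most $2e^{D-y/2}$. So $(\zeta^2-y_0)_+$ has conditional mean at most $4\tau^2$. Also, \eqref{eq:s} applied to the maximising pair gives $\E_\eps s_*^2\lesssim\omega_{j-1}(2)^2\le4\omega_{j-1}(\tau)^2/\tau^2$. Since $Z(g)^2\le y_0s(g)^2+s_*^2(\zeta^2-y_0)_+$, we obtain
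\begin{equation}\label{eq:link}
\E_\eps Z(g)^2\lesssim\{D+\log(e/\tau)\}\,\omega_{j-1}(\tau)^2 .
\end{equation}

Now let $f,f'$ be as in \eqref{eq:ind}. Put $\tau_0=\delta\wedge1$ and define $\tau_m\downarrow0$ by $\omega_{j-1}(\tau_m)=2^{-m}\omega_{j-1}(\tau_0)$. Let $f_m$ and $f_m'$ be the points nearest to $f$ and $f'$ in a fixed minimal $\tau_m$-net of $\calF_B$. On $B$,
\[
f-f'=(f_0-f_0')+\sum_{m\ge0}(f_{m+1}-f_m)-\sum_{m\ge0}(f'_{m+1}-f'_m).
\]
Apply \eqref{eq:link} to the links with index $m$, taking $\tau=\tau_m$ and $D=4h_j(\tau_{m+1})$. The first link is covered by the case $m=0$. Because $h_j(\tau)\ge\log(e/\tau)$, this yields
\[
\bigl(\E_\eps Z(f-f')^2\bigr)^{1/2}\lesssim\sum_{m\ge0}\omega_{j-1}(\tau_m)h_j(\tau_{m+1})^{1/2}
\le4\sum_{m\ge0}\int_{\tau_{m+2}}^{\tau_{m+1}}h_j^{1/2}\,d\omega_{j-1}\le4\omega_j(\delta).
\]
This completes the induction.
\end{proof}

We say that $\calF$ is of \emph{VC-type on $r$-boxes} if $v\log(A/\tau)$ is an entropy bound on them, for some $v\ge1$ and $A\ge e$.

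\begin{corollary}[VC-type classes]\label{cor:VC}
Let $\e\in\calE_k$ and $1\le r\le k$, and let $\calF$ be of VC-type on $r$-boxes. Put
\[
\beta=\frac{(k-r)(k-r+1)}{2r},\qquad\gamma=\frac{k+r\beta}2 .
\]
If $\beta<1$, then for all $q\in[1,\infty)$ and all admissible $\sigma$,
\begin{align*}
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}&\lesssim q^{k/2}(v\log A)^\gamma,\\
|I_{\bN,\e}|^{1/2}\,\E\|H_\bN^\e\|_\calF&\lesssim\sigma^{1-\beta}\{v\log(A/\sigma)\}^\gamma .
\end{align*}
If $\beta=1$, the first inequality holds with $q^{k/2}\{v\log(A\oN)\}^{\gamma+1}$ on the right.
\end{corollary}

\begin{proof}
Let $h(\tau)=v\log(A/\tau)$. Take $h_j=h$ for $j\le r$. For $j>r$, Lemma \ref{lem:transfer}(ii) allows $h_j=Ch\{\oN\wedge\tau^{-2/r}h\}^{j-r}$. Hence $(h_1\cdots h_k)^{1/2}\lesssim h^\gamma\{\oN^{r/2}\wedge\tau^{-1}\}^{\beta}$. Integrate and apply Theorem \ref{thm:nested}.
\end{proof}

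Suppose that $K\ge3$ and that $\calF$ is of VC-type inside each cluster. Then the corollary applies with $\beta=0$ to the terms of order less than $K$, and with $\beta=1/(K-1)<1$ to the term of order $K$. So every term has its natural rate.

\begin{remark}\label{rem:transversal}
Let $X_\bi\in[0,1)^K$ list independent uniform covariates of the $K$ units. Let $\calF$ consist of the indicators of finite unions of rational rectangles whose projections on each axis are pairwise disjoint. Inside a cluster at most one rectangle is visible, so $\calF$ is of VC-type there. Along a transversal, where no two cells share an index, the class contains functions that equal one at every observation and have arbitrarily small mean. Thus each transversal group violates the uniform law of large numbers, although for $K\ge3$ the full array attains the natural rate at every order.
\end{remark}

We turn to lower bounds. The second construction is a multiscale argument in the spirit of \citet{Dudley82}.

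\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\e\in\calE_k$ and $1\le r<k$. Let $X_\bi\in[0,1)^k$ list the variables $U_{\bi\odot\e'}$ with $\e'\in\calE_1$ and $\e'\le\e$.
\begin{enumerate}[(i)]
\item For every $\sigma\in[n^{-r/2},1]$ there is a class with $\sup_fPf^2\le\sigma^2$, with width bound $1$ and entropy bound $\log(e/\tau)$ on $r$-boxes, such that
\[
|I_{\bN,\e}|^{1/2}\,\E\|H_\bN^\e\|_\calF\gtrsim\sigma^{2-k/r}.
\]
\item If $k=2r$, there is a single class, of VC-type on $r$-boxes with $(A,v)$ depending only on $k$, such that $|I_{\bN,\e}|^{1/2}\E\|H_\bN^\e\|_\calF\gtrsim\log n$ for all large $n$.
\end{enumerate}
\end{theorem}

At $\sigma=n^{-r/2}$, the bound in (i) is $n^{k/2-r}$. So the global exponents of Corollary \ref{cor:smooth} are optimal for balanced arrays. Its power of $\sigma$ is also optimal, as is that of Corollary \ref{cor:VC} when $r=k-1$.

\begin{proof}
For an interval $I$ and $l\in\supp(\e)$, let $\nu_l(I)$ count the $N_l$ covariates in direction $l$ that fall in $I$. Put $\alpha_l(I)=N_l^{-1/2}(\nu_l(I)-N_l|I|)$. For a cube $Q=\prod_lI_l$,
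\[
Y(Q):=|I_{\bN,\e}|^{1/2}H_\bN^\e(1_Q)=\prod_l\alpha_l(I_l).
\]
For a prime $p\ge k$, let $\calC\subset\mathbb F_p^k$ be the Reed--Solomon code obtained by evaluating the polynomials of degree less than $k-r$ at $k$ distinct points. Any $k-r$ coordinates map $\calC$, and each of its cosets, bijectively onto $\mathbb F_p^{k-r}$.

(i) Choose $p\in[k\sigma^{-2/r},2k\sigma^{-2/r}]$ and identify $\mathbb F_p^k$ with the grid of cubes of side $1/p$. Let $\calF$ consist of all sums $\sum_{Q\in\calC}\pm1_Q$, so that $Pf^2=p^{-r}\le\sigma^2$. On an $r$-box at least $k-r$ covariates are constant, so the observations meet at most one cube of $\calC$. Hence $\calF_B$ has the form $\{T,-T\}$, which gives the width and entropy bounds.

If $|I|=1/p$, then $\nu_l(I)$ has variance $s^2\ge N_l/(2p)\ge1/(4k)$ and fourth central moment at most $3s^4+s^2$. H\"older's inequality gives $\E|\alpha_l(I)|\gtrsim p^{-1/2}$. By independence of the directions,
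\[
|I_{\bN,\e}|^{1/2}\,\E\|H_\bN^\e\|_\calF=\sum_{Q\in\calC}\E|Y(Q)|\gtrsim p^{k/2-r}\gtrsim\sigma^{2-k/r}.
\]

(ii) Fix a prime $p\in[k,2k]$ and two distinct cosets $\calC_+$ and $\calC_-$ of $\calC$. We use the $p$-adic cubes. A cube of level $m$ has side $p^{-m}$, and its children are indexed by $\mathbb F_p^k$. A function in $\calF$ is built as follows. Choose a depth $L$ and declare $[0,1)^k$ active. Give each active cube $Q$ of level less than $L$ a sign $s_Q$. Declare its children in $\calC_{s_Q}$ active, and set $f=s_Q$ on its other children. Set $f=0$ on the active cubes of level $L$.

To check the entropy bound, fix $r$ of the $k$ covariates. The resulting slice of $[0,1)^k$ meets exactly one active cube at each level, and these cubes form a chain $Q_0\supset\dots\supset Q_L$. The cosets are disjoint, so $Q_{m+1}$ determines $s_{Q_m}$. Therefore each cube of the chain determines $f$ on the part of the slice outside it.

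Take $M$ distinct points of the slice. Call a cube branching if at least two of its children contain some of the points; there are at most $M-1$ such cubes. If the chain has no branching cube, $f$ is constant on the points. Otherwise let $Q$ be its last branching cube. If the chain ends at $Q$, then $Q$ determines all $M$ values. If it continues to a child $Q'$, then $Q'$ determines the values outside $Q'$, and the points inside $Q'$ share one value. So $\calF$ has at most $3M(p^k+1)$ restrictions to the $M$ points. It is thus a VC-subgraph class of bounded index on each slice, and Theorem 2.6.7 of \citet{vdVW} gives the entropy bound.

For the lower bound, choose $s_Q$ to be the sign of $Y(Q)$, with $s_Q=+1$ if $Y(Q)=0$. Let $\mathcal A_m$ be generated by the first $m$ base-$p$ digits of all covariates. The active cubes of level $m$, their signs and their active children are $\mathcal A_m$-measurable. For a child $Q'$ of a cube $Q$ of level $m$ we have $\E[Y(Q')\mid\mathcal A_m]=p^{-2r}Y(Q)$, and each active cube of level less than $L$ has $p^r$ active children. The resulting random $f$ therefore satisfies
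\[
|I_{\bN,\e}|^{1/2}\,\E H_\bN^\e(f)=(1-p^{-r})\sum_{m<L}\E\sum_{Q\text{ active, level }m}|Y(Q)| .
\]
Call an interval $I$ of level $m\ge1$ small in direction $l$ if $|\alpha_l(I)|<\kappa p^{-m/2}$. By the Berry--Esseen theorem, this has probability $O(\kappa+\sqrt{p^m/n})$. For a suitable $\kappa=\kappa(k)>0$, the probability is at most $1/(2k)$ whenever $p^m\le\kappa^2n$.

Whatever the signs, there are $p^{mr}$ active cubes of level $m$, and in each direction every interval of level $m$ is the side of equally many of them. So, in expectation, at least half of these cubes have no small side. Each such cube has $|Y(Q)|\ge\kappa^kp^{-mr}$. Every level with $p\le p^m\le\kappa^2n$ thus contributes at least $\kappa^k/2$ to the sum. Take $L=\lfloor\log_p(\kappa^2n)\rfloor$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:transfer}}
The box $B$ is a disjoint union of at most $(2\oN)^{j-r}$ $r$-boxes. Adding their subspaces, or taking products of their nets, gives the bounds involving $\oN$. We prove the other bounds by induction on $j$, the case $j=r$ being the hypothesis.

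Let $j>r$. Write $B=S\times S'$, where $S$ is the product of $r$ of the $j$ free sides, say $S=B_1\times\dots\times B_r$.

\emph{Step 1: sampling clusters.}
Given $D\ge1$, let $t=\lceil D\tau^{-2/r}\rceil$. For $l\le r$ and $s\le t$, draw $x_{l,s}$ independently and uniformly from $B_l$. Each $B_{l,s}=\{\bi\in B:i_l=x_{l,s}\}$ is a $(j-1)$-box. Define a random seminorm by
\[
[g]^2=\avg_{l,s}\|g\|_{B_{l,s}}^2,\qquad\text{so that}\qquad\E[g]^2=\|g\|_B^2 .
\]
For each $z\in S'$, let $G_z$ be a set of at most $e^D$ functions $S\to[-1,1]$. We claim that there is a random $\Delta\ge0$ with $\E\Delta^2\lesssim\tau^2$ such that
\begin{equation}\label{eq:sample}
\|g\|_B\le2r[g]+\Delta\qquad\text{whenever }g(\cdot,z)\in G_z\text{ for all }z\in S'.
\end{equation}

Both $\|g\|_B^2$ and $[g]^2$ are averages over $z$. So it is enough to treat a single $z$ and to show that $\Gamma=\max_{g\in G_z}(\|g\|_S^2-4r^2[g]^2)_+$ has mean $\lesssim\tau^2$. Fix $g\in G_z$ with $\mu=\|g\|_S^2>0$. Let $m_l(x)$ be the mean of $g^2$ over $\{\bi\in S:i_l=x\}$, and put $\lambda=\mu(\mu/2)^{-1/r}$. By Markov's inequality, the set $\{m_l>\lambda\}$ has density at most $(\mu/2)^{1/r}$ in $B_l$. The product of these $r$ sets has density at most $\mu/2$ in $S$. Since $g^2\le1$, it contributes at most $\mu/2$ to $\mu$. Hence some direction $l$ satisfies
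\[
\avg_{x\in B_l}m_l(x)1\{m_l(x)\le\lambda\}\ge\frac{\mu}{2r}.
\]
Apply Chernoff's lower tail bound to the $t$ variables $m_l(x_{l,s})1\{m_l(x_{l,s})\le\lambda\}\in[0,\lambda]$. It gives
\[
\Pr\bigl(4r^2[g]^2<\mu\bigr)\le\exp\Bigl(-\frac{t\mu}{16r\lambda}\Bigr)=\exp\Bigl(-\frac{t(\mu/2)^{1/r}}{16r}\Bigr).
\]
If $\Gamma>y$, this event occurs for some $g$ with $\mu>y$. So $\Pr(\Gamma>y)\le\exp\{D-t(y/2)^{1/r}/(16r)\}$, and $\E\Gamma\lesssim(D/t)^r\le\tau^2$. This proves the claim.

\emph{Step 2: part (i).}
For each $z$, let $V_z$ attain $d(S\times\{z\},\tau)$, and let $\tilde u_\bi=\Pi_{V_z}u_\bi$ for $\bi\in S\times\{z\}$. The residual $\rho(\bi)=|u_\bi-\tilde u_\bi|$ satisfies $\|\rho\|_B\le\tau$. For an orthogonal projection $\Pi$, put $g_\Pi(\bi)=|\Pi\tilde u_\bi|$. On $S\times\{z\}$ this equals $|M\tilde u_\bi|$, where $M=(\Pi_{V_z}\Pi\,\Pi_{V_z})^{1/2}$ is a contraction of $V_z$. The contractions of $V_z$ have a $\tau$-net of size at most $(3/\tau)^{w^2}$ in operator norm. Let $G_z$ consist of the functions $\bi\mapsto|M\tilde u_\bi|$ with $M$ in this net, and take $D=w^2\log(3/\tau)$. Then \eqref{eq:sample} gives, for all $\Pi$ simultaneously,
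\[
\|g_\Pi\|_B\le2r[g_\Pi]+\Delta+(2r+1)\tau .
\]
Fix a sample with $\Delta^2+[\rho]^2\lesssim\tau^2$. Let $V$ be the sum of the subspaces that the induction hypothesis gives for the $rt$ boxes $B_{l,s}$, and let $\Pi$ project onto $V^\perp$. Then $[g_\Pi]\le C\tau+[\rho]\lesssim\tau$. Consequently
\[
\Bigl(\avg_{\bi\in B}\mathrm{dist}(u_\bi,V)^2\Bigr)^{1/2}\le\|g_\Pi\|_B+\|\rho\|_B\lesssim\tau .
\]
The dimension bound has grown by the factor $rt\lesssim\tau^{-2/r}w^2\log(e/\tau)$, as required.

\emph{Step 3: part (ii).}
For each $z$, fix a $\tau$-net $\mathcal N_z$ of size at most $e^h$ for the restrictions of $\mathcal T$ to $S\times\{z\}$. For $T\in\mathcal T$, let $\tilde T(\cdot,z)$ be the point of $\mathcal N_z$ nearest to $T(\cdot,z)$, so that $\|T-\tilde T\|_B\le\tau$. Apply Step 1 with $G_z=(\mathcal N_z-\mathcal N_z)/2$ and $D=2h$.

Let $\mathcal P\subset\mathcal T$ be finite, with pairwise distances greater than $C_0\tau$. Fix a sample with
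\[
\Delta^2+\avg_{T\in\mathcal P}[T-\tilde T]^2\lesssim\tau^2 .
\]
Then at least half of the $T\in\mathcal P$ satisfy $[T-\tilde T]\lesssim\tau$. On each $B_{l,s}$, the induction hypothesis gives a $C\tau$-net of size at most $e^{h'}$, where $h'=Ch(\tau^{-2/r}h)^{j-1-r}$. Suppose that two elements $T,T'$ of this half have the same nearest point in all $rt$ nets. Then $[T-T']\lesssim\tau$, and so $[\tilde T-\tilde T']\lesssim\tau$. By \eqref{eq:sample}, $\|\tilde T-\tilde T'\|_B\lesssim\tau$, and hence $\|T-T'\|_B\lesssim\tau$. None of these constants depends on $C_0$, so for large $C_0=C_0(K)$ we must have $T=T'$. Therefore $|\mathcal P|\le2e^{rth'}$. A maximal such $\mathcal P$ is a $C_0\tau$-net, and $rt\lesssim\tau^{-2/r}h$. This completes the induction. \qed

\section{Conclusion}

The natural rate of a Hoeffding term does not require control of the class as a function of all its units. For smooth classes, any strict majority of the indices is enough, and fewer than half is not. For VC-type classes with $K\ge3$, control inside single clusters is enough.

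For VC-type classes, Corollary \ref{cor:VC} and Theorem \ref{thm:lower} show that the natural rate is guaranteed exactly when $r>k/2$, provided $k\in\{2,3,4,6\}$. For $k=5$ and $r=3$ we obtain it only up to a power of the logarithm. We do not know whether $r>k/2$ suffices for all $k$. The first case in which the exponent is undetermined for $r>k/2$ is $k=7$, $r=4$.

\appendix
\section{Auxiliary Lemmas}

The first lemma follows from Theorem 3.2.2 of \citet{dlPG} and H\"older's inequality.

\begin{lemma}[Moments of a chaos]\label{lem:hyper}
Let $S$ be a homogeneous multilinear polynomial of degree $k\le K$ in independent Rademacher signs, with coefficients in a normed space. Then $(\E\|S\|^q)^{1/q}\lesssim q^{k/2}\E\|S\|$ for all $q\ge1$.
\end{lemma}

The symmetrisation in the next proof is that of \citet{DDG} and \citet{CKS}. We include it for completeness.

\begin{lemma}[Reduction to fixed data]\label{lem:reduction}
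Let $\e\in\calE_k$ and $R=\supp(\e)$, and let $\omega:[0,1]\to[0,\infty)$ be nondecreasing and concave. Suppose that, almost surely, \eqref{eq:goal} holds for every $R$-box $B$ and every $\calF_B$-valued function $T$ of the signs. Then both inequalities of Theorem \ref{thm:width} hold with $\omega$ in place of $\calW$.
\end{lemma}

\begin{proof}
For $\bi\in[\bN]$, put
\[
\nabla_\bi f=\sum_{\e'\le\e}(-1)^{|\e|-|\e'|}f\bigl(X_{\bi+\bN\odot(\bm1-\e')}\bigr).
\]
Given the latent variables of the cells in $[\bN]$, the function value indexed by $\e'$ has conditional mean $P_{\e'}f$. So $H_\bN^\e(f)$ is the conditional mean of $\avg_{\bi\in[\bN]}\nabla_\bi f$. For $l\in R$, exchanging the labels $x$ and $x+N_l$ in direction $l$ preserves the law of the array. It changes the sign of $\nabla_\bi f$ when $i_l=x$ and leaves the other $\nabla_\bi f$ unchanged. We may therefore multiply $\nabla_\bi f$ by $\prod_{l\in R}\eps_{l,i_l}$ without changing the law of the process. Jensen's inequality and the triangle inequality give
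\[
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\le2^k(\E S^q)^{1/q},\qquad S=\Bigl\|\avg_BZ_B^R\Bigr\|_\calF,
\]
where $B$ runs over the maximal $R$-boxes in $[\bN]$.

Let $\hat\sigma=\sup_f\|f\|_{[\bN]}\le1$. For fixed data, choose $f$ as a function of the signs so that it nearly attains $S$. Applying \eqref{eq:goal} on each $B$ and using concavity gives $\E_\eps S\le\omega(\hat\sigma)$. The global inequality now follows from Lemma \ref{lem:hyper}. Since $\omega(\hat\sigma)\le\omega(\sigma)(1+\hat\sigma/\sigma)$, the local inequality follows once we show that $\E\hat\sigma^2\lesssim\sigma^2$.

Let $B^l=[\bN]+(N_1,\dots,N_l,0,\dots,0)$ for $0\le l\le K$. Take a line $L$ of $B^{l-1}$ in direction $l$, and let $L'\subset B^l$ be its translate by $N_l$. Then $L\cup L'$ is a $1$-box. Fix the data on it and a $\sigma$-net $G$ of $\calF_{L\cup L'}$ of size at most $e^{h_0(\sigma)}$. Exchange each cell of $L$ with its translate independently with probability $1/2$, which does not change the law of the data. For $g\in G$, let
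\[
Y_g=\sum_{L}g^2-3\sum_{L'}g^2,
\]
computed after the exchanges. A pair of cells with squared values $a,b\in[0,1]$ contributes $-(a+b)\pm2(a-b)$. As $\cosh(a-b)\le e^{(a+b)/2}$, we get $\E e^{Y_g/2}\le1$, and so $Y=\max_g(Y_g)_+$ has mean at most $4h_0(\sigma)$.

Every $f$ is within $\sqrt2\sigma$ of some $g\in G$ on both $L$ and $L'$. Hence
\[
\|f\|_L^2\le12\|f\|_{L'}^2+28\sigma^2+2Y/N_l .
\]
By admissibility, $\E\sup_f(\|f\|_L^2-12\|f\|_{L'}^2)_+\le36\sigma^2$. Average over the lines and iterate over $l$. This gives
\[
\|f\|_{B^0}^2\le12^K\|f\|_{B^K}^2+\Gamma\quad\text{for all }f\in\calF,\qquad\text{where }\E\Gamma\lesssim\sigma^2 .
\]
The data on $B^K$ are independent of those on $B^0=[\bN]$. Take conditional expectations given the latter, and then the supremum over $f$. We obtain $\E\hat\sigma^2\le12^K\sigma^2+\E\Gamma\lesssim\sigma^2$.
\end{proof}

\end{document}
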